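# When Regularised LLE Inverts a Conformal Map of a Planar Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally Linear Embedding (LLE) sometimes inverts a conformal map and sometimes does not. We determine its large-sample output for noise-free data on a smoothly embedded planar domain, using slowly shrinking $\epsilon$-neighbourhoods and a specified range of regularisation. The output consists of harmonic functions, selected by an explicit energy on the boundary. In this regime, LLE inverts a conformal embedding of a simply connected domain, up to an affine map and for every smooth positive sampling density, if and only if the scale factor has zero gradient on the boundary. It also inverts the "fishbowl" under rotationally symmetric sampling. On certain saddle surfaces it returns $z^m$ in place of the hidden coordinate $z$.

## 1 Introduction

We consider the problem of recovering hidden coordinates from data on a curved surface. De Silva and Tenenbaum [1] modelled such data as the image of a flat domain under a conformal map. They gave a global algorithm, C-Isomap, which inverts the map when the hidden data are uniform on a convex region. Their experiments also raised a puzzle. The local algorithm LLE [2,3], which was not designed for this purpose, correctly flattened a stereographic "fishbowl", yet failed on closely related examples. They concluded that its conformal invariance is an unreliable side effect.

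To explain this, one needs to know what LLE converges to. Belkin and Niyogi [4] related its cost to the square of the Laplacian. On a surface with boundary, that cost vanishes on every harmonic function, so it cannot single out two coordinates. Hessian eigenmaps [5] avoid the difficulty by changing the algorithm.

Later analyses of LLE itself [6,7] found the pointwise limit of its weight matrix and showed that regularisation matters. Ting and Jordan [8] treated such methods as linear smoothers, and argued from their bias that second-order boundary conditions arise. Wu and Wu [9] showed that the pointwise approximation degenerates and changes type near the boundary, where some weights are negative. Lyons [10] studied that approximating differential operator on an interval and a disk. To our knowledge, convergence of the eigenvectors that LLE actually returns has not been proved on surfaces with boundary, even for isometric embeddings.

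We prove such a theorem for embedded planar domains, under conditions (1) below on neighbourhood size and regularisation. The interior data force the output to be harmonic, which in two dimensions is a conformally invariant condition. A thin layer of data at the boundary decides which harmonic functions are returned, and this decision is not conformally invariant.

Section 2 states the limit and derives its consequences for conformal embeddings. Section 3 proves it.

## 2 LLE for conformal embeddings

### 2.1 The algorithm and its limit

Let $Y\subset\mathbf R^2$ be a compact connected domain with smooth boundary, let $f:Y\to\mathbf R^D$ be a smooth embedding, and put $M=f(Y)$. Hidden points $y_1,y_2,\dots$ are drawn independently from a density $\alpha$, and we observe $x_i=f(y_i)$ for $i\le N$. Densities are always smooth and strictly positive on $Y$. Write $p$ for the density of $x_i$ with respect to area on $M$.

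LLE has three stages.

1. Take as neighbours of $x_i$ the $k_i$ other data points within distance $\epsilon$.
2. Choose weights $W_{ij}$, supported on the neighbours and summing to one, to minimise
$$\Big|x_i-\sum_jW_{ij}x_j\Big|^2+k_i\eta_i\sum_jW_{ij}^2 .$$
3. Find the eigenvalues $0=\mu_0\le\mu_1\le\cdots$ of $(I-W)^T(I-W)$, with orthogonal eigenvectors $v_0=\mathbf 1,v_1,\dots$ of mean square one. Return $\hat y_i=(v_1(i),v_2(i))$.

The regularisers may depend on the data, provided they lie between deterministic bounds $\eta_-\le\eta_i\le\eta_+$. We assume throughout that, as $N\to\infty$,
$$\epsilon\to0,\qquad N\epsilon^8\to\infty,\qquad \eta_-/\epsilon^{7/2}\to\infty,\qquad \eta_+/\epsilon^3\to0. \tag{1}$$
For example, one can take $\epsilon=N^{-1/9}$ and $\eta_i=\epsilon^{13/4}$.

On $\partial M$, let $s$ be arc length, $T$ the unit tangent, $\nu$ the outward unit conormal, and $\kappa$ the geodesic curvature (positive for a flat disk). Define
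$$\mathcal Bu=\nabla^2u(T,T)=u_{ss}+\kappa\,\partial_\nu u,\qquad Q(u)=\int_{\partial M}(\mathcal Bu)^2\,p\,ds. \tag{2}$$
The domain $\mathcal H$ of $Q$ consists of the *harmonic* functions on $M$ with boundary values in the Sobolev space $H^2(\partial M)$.

The map $u|_{\partial M}\mapsto\partial_\nu u$ has order one, so $Q(u)+\int_Mu^2p$ is equivalent to $\|u\|^2_{H^2(\partial M)}$. Hence $Q$ has discrete spectrum $0=\lambda_0\le\lambda_1\le\cdots$ relative to $\int_Mu^2p$, and smooth functions are dense in $\mathcal H$.

**Theorem 1.** *There is a universal constant $c_*>0$ such that, under (1), almost surely*
$$\epsilon^{-5}\mu_j\to c_*\lambda_j\qquad\text{for every }j.$$
*Moreover, every subsequence has a further subsequence along which*
$$\frac1N\sum_i|v_j(i)-u_j(x_i)|^2\to0\qquad\text{for every }j,$$
*where the $u_j\in\mathcal H$ are orthonormal eigenfunctions of $Q$ with eigenvalues $\lambda_j$.*

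Since LLE normalises its output, recovery can only be expected up to an affine map. We say that LLE *returns* $F:Y\to\mathbf R^2$ if, almost surely,
$$\min_{\mathcal A\text{ affine}}\ \frac1N\sum_i|\mathcal A(\hat y_i)-F(y_i)|^2\to0 .$$
It *inverts* $f$ if it returns $F(y)=y$.

### 2.2 Conformal invariance

Suppose now that $f$ is conformal, with scale factor $e^{\omega(y)}$. The harmonic functions on $M$ are then the ordinary harmonic functions on $Y$. Arc length is multiplied by $e^\omega$, and the boundary curvature becomes $e^{-\omega}(\kappa_Y+\omega_\nu)$. With all derivatives now Euclidean, the limit problem is therefore
$$Q(u)=\int_{\partial Y}\big(\nabla^2u(T,T)-\omega_Tu_T+\omega_\nu u_\nu\big)^2\,\alpha\,e^{-5\omega}
\quad\text{relative to}\quad\int_Yu^2\alpha. \tag{3}$$
It depends on $f$ only through $\omega$ and $\nabla\omega$ on $\partial Y$. Conformal distortion supported in the interior has no effect, however large it is.

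**Theorem 2.** *Assume (1). Let $Y$ be simply connected and $f$ conformal. Then LLE inverts $f$ for every density $\alpha$ if and only if $\nabla\omega=0$ on $\partial Y$. In particular, it inverts every smooth isometric embedding of $Y$.*

Neither convexity nor uniform sampling is required.

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$, and suppose $\nabla\omega=0$ on $\partial Y$. Affine functions then have $Q=0$. By Theorem 1, it suffices to show that no others do.

If $Q(u)=0$, repeated use of $u_{ss}=-\kappa\partial_\nu u$ shows that $u$ is smooth up to the boundary. Write $u=\operatorname{Re}F$ with $F$ holomorphic. The boundary condition reads $\operatorname{Re}(F''T^2)=0$. If $g$ is a Riemann map from the unit disk to $Y$, then $z^2g'(z)^2F''(g(z))$ has zero real part on the circle. It is therefore constant, and it vanishes at the origin. So $F''=0$.

Conversely, suppose LLE inverts $f$ for every $\alpha$. By Theorem 1, the space of affine functions is always spanned by eigenfunctions. Thus the bilinear form $Q(\ell,v)$ vanishes whenever $\ell$ is affine and $v\in\mathcal H$ is orthogonal in $L^2(\alpha)$ to all affine functions.

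Fix an affine function $\ell$ and an interior point $z_*$, and put $v=\operatorname{Re}(z-z_*)^2+t\ell$. At $t=0$, the product of $v$ with any nonzero affine function takes both signs. By compactness, this remains true for small $t$.

Consider the vectors $\int_Y(1,y)\,v\beta$, where $\beta\ge0$ is smooth and supported in the interior. They form a convex cone contained in no half-space, so they fill $\mathbf R^3$. Hence some density proportional to $1+\beta$ makes $v$ orthogonal to all affine functions.

All these densities give the same form $Q$, up to a positive factor. So $Q(\ell,v)=0$ for all small $t$, which gives $Q(\ell)=0$. By (3), $\omega_T\ell_T=\omega_\nu\ell_\nu$ for every affine $\ell$. Thus $\nabla\omega=0$ on $\partial Y$. ∎

### 2.3 Examples

Let $Y$ be the unit disk and $f$ conformal, with $\omega$ and $\omega_\nu$ constant on the unit circle. Set
$$\Gamma=1+\omega_\nu=1-\frac1{2\pi}\int_M(\text{Gaussian curvature}),$$
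where the second equality is the Gauss–Bonnet formula.

**Theorem 3.** *Assume (1), and let $Y$ and $f$ be as just described.*

*(a) If $\Gamma$ is a positive integer, LLE returns $z^\Gamma$ for every density.*

*(b) If $\alpha$ is radial and a unique integer $m\ge1$ minimises*
$$\frac{m^2(m-\Gamma)^2}{\int_0^1r^{2m+1}\alpha(r)\,dr}, \tag{4}$$
*then LLE returns $z^m$. In particular, if $\alpha$ is radial and the total curvature is nonnegative, LLE inverts $f$.*

*Proof.* For $u=r^me^{\pm im\theta}$, the bracket in (3) equals $m(\Gamma-m)e^{\pm im\theta}$. In case (a), the null space of $Q$ is therefore spanned by $1$, $\operatorname{Re}z^\Gamma$ and $\operatorname{Im}z^\Gamma$.

In case (b), these Fourier modes diagonalise both forms in (3), with eigenvalues proportional to (4). If $\Gamma\le1$, expression (4) is strictly increasing in $m$. Now apply Theorem 1. ∎

**Fishbowls:** A stereographic cap has positive curvature, so LLE inverts it for every radial density. This agrees with the conformal fishbowl experiment of [1]. Since $\omega_\nu\ne0$, Theorem 2 shows that some nonradial densities defeat it. The uniform fishbowl of [1] has a radial density, so the failure reported there, with 2000 points, does not persist in regime (1).

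**Saddles:** Enneper's surface $f(z)=(\bar z-z^3/3,\ \operatorname{Re}z^2)$ embeds the unit disk in $\mathbf R^3$ with scale factor $1+|z|^2$. Here $\Gamma=2$, so LLE returns $z^2$ for every density, identifying opposite points of the disk. Similarly, $f(z)=(z,z^{2m-1}/(2m-1))$ in $\mathbf R^4$ has $\Gamma=m$, and LLE wraps the disk around itself $m$ times.

**A sharp transition:** For uniform hidden data, (4) is proportional to $m^2(m+1)(m-\Gamma)^2$. LLE inverts $f$ for $\Gamma<(11-\sqrt6)/5\approx1.71$. Above this value, and up to $\Gamma=2$, it returns $z^2$.

## 3 LLE near a boundary

The main difficulty is that negative weights rule out the usual maximum principle. They might support spurious modes trapped at the boundary, which would displace the desired eigenvectors. We first exclude such modes on a half-plane. We then extract the boundary energy, and finally pass to curved surfaces and finite samples.

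### 3.1 The half-plane

Without regularisation, the continuum version of Step 2 is local linear regression: fit an affine function on the neighbourhood and evaluate it at the centre (compare [8,9]). Consider this operator on the half-plane $\{(s,t):t\ge0\}$, with radius one.

Put $q(z)=\sqrt{1-z^2}$ and $m_j(t)=\int_{-\min(t,1)}^1z^jq(z)\,dz$. On functions $e^{i\xi s}\phi(t)$, the operator acts by
$$K_\xi\phi(t)=\int_{-\min(t,1)}^1w_t(z)\operatorname{sinc}(\xi q(z))\,\phi(t+z)\,dz,$$
where $\operatorname{sinc}x=(\sin x)/x$ and
$$w_t(z)=q(z)(A_t-B_tz),\qquad (A_t,B_t)=\frac{(m_2,m_1)}{m_0m_2-m_1^2}.$$
The weight $w_t$ has mass one and mean zero. The normal and tangential second moments are
$$a(t)=\int w_tz^2\,dz,\qquad b(t)=\int w_t\frac{q^2}3\,dz=\frac{1-a(t)}3. \tag{5}$$
Both equal $1/4$ for $t\ge1$.

**Lemma 1.** *Let $\phi$ be bounded on $[0,\infty)$.*

*(a) If $\xi\neq0$ is real and $\phi=K_\xi\phi$, then $\phi=0$.*

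*(b) If $\phi-K_0\phi=c(1-4a)$ for a constant $c$, then $c=0$ and $\phi$ is constant.*

*Proof.* We may take $\phi$ real and $\xi,c\ge0$. The equations make $\phi$ continuous. For $0\le t\le1$,
$$m_0=\frac\pi4+\frac{tq(t)+\arcsin t}2,\quad m_1=\frac{q(t)^3}3,\quad m_2=\frac\pi{16}+\frac{\arcsin t-t(1-2t^2)q(t)}8 .$$
All decimals below are evaluations of elementary closed forms. At $t=0,\ 0.3,\ 0.7,\ 1$ respectively,
$$(A_t,B_t)\approx(4.5555,\,7.7337),\quad(1.4868,\,2.0976),\quad(0.7286,\,0.3029),\quad(2/\pi,\,0).$$

The weight is negative only for $z>z_t:=m_2/m_1$. Since $m_0,m_2$ increase and $m_1$ decreases, $z_t$ increases and $A_t,B_t$ decrease. The negative mass $n(t)=B_t\int(z-z_t)_+q\,dz$ is therefore nonincreasing. We have
$$z_0=3\pi/16,\qquad z_{1/2}>1,\qquad n(0)<0.302,\qquad n(0.3)<0.036 .$$

*Step 1: high frequencies, $\xi\ge2.22$.* We show that $K_\xi$ is a strict contraction in the supremum norm. This is clear for rows with $w_t\ge0$.

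For the other rows, $t<1/2$ and $z_t<1$. The probability density proportional to $z_t-z$ on $[-t,z_t]$ has second moment $(z_t^2-2tz_t+3t^2)/6\le1/6$. Since $q\ge1-z^2$, the mean of $q$ under this density is at least $5/6$. Hence
$$\int_{-t}^1|A_t-B_tz|\,dz\le\tfrac65(1+n(0))+\tfrac12B_0(1-z_0)^2<2.217 .$$
The bound $|q\operatorname{sinc}(\xi q)|\le1/\xi$ completes this case.

*Step 2: a comparison function.* From now on $\xi\le2.22<\pi/\sqrt2$. Dividing functions by $e^{-\xi t}$ turns $K_\xi$ into the operator $P$ with kernel $w_t(z)g(z)$, where
$$g(z)=e^{-\xi z}\operatorname{sinc}(\xi q(z))>0.$$
For $\xi>0$, the product formula for the sine writes $\log g$ as an affine function plus terms $\log\frac{c_j+z^2}{c_j+1}$, with $c_j=\pi^2j^2/\xi^2-1\ge1$. Thus $g$ is log-convex on $[-1,1]$. It is decreasing, since $(\log g)'(1)=-\xi+\xi^2/3<0$.

Let $U_j$ be the Chebyshev polynomials orthogonal for the weight $q$. For $\xi>0$, expanding $\operatorname{Im}\exp(\xi(y+iq(y)))$ gives
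$$R(y):=g(-y)-1-\xi y=\sum_{j\ge2}\frac{\xi^j}{(j+1)!}U_j(y).$$
For $\xi=0$, put $R=cU_2$ instead. In both cases $R$ is convex and orthogonal to affine functions. Define
$$e(t)=-\int w_t(z)R(-z)\,dz=\int_{\min(t,1)}^1(A_t+B_ty)\,q(y)R(y)\,dy .$$
For $\xi>0$ we have $P1=1-e$. For $\xi=0$ we have $P1=1$ and $e=c(1-4a)$. We need three facts:

1. $e$ is nonincreasing, and hence nonnegative.
2. $R\le0$ on $[0,1/2]$, and $\int_0^1(1+y)qR\,dy\ge0$.
3. $e(0)\ge2e(0.7)$, strictly unless $R=0$.

For the first, differentiate the least-squares equations. This shows that $-e'(t)$ is $w_t(-t)$ times the residual of the affine fit to $R(-z)$ at the endpoint $z=-t$. A convex function orthogonal to affine functions is nonnegative at the endpoints, so $e'\le0$.

Next, $R(0)\le0$. Also $R(1/2)\le0$, because $U_j(1/2)$ repeats the pattern $0,-1,-1,0,1,1$ from $j=2$ and the series coefficients decrease. Convexity gives $R\le0$ on $[0,1/2]$.

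For the remaining claims, use $2yU_j=U_{j+1}+U_{j-1}$, $|qU_j|\le1$ and
$$\int_{\cos\theta}^1qU_j\,dy=\frac{\sin j\theta}{2j}-\frac{\sin(j+2)\theta}{2(j+2)} .$$
The coefficients of $\xi^j/(j+1)!$ are as follows.

| Quantity | $j=2$ | $j=3$ | $j=4$ | $j=5$ | Absolute bound, $j\ge6$ |
|---|---|---|---|---|---|
| $\int_0^1(1+y)qR$ | $1/5$ | $-4/15$ | $-1/21$ | $6/35$ | $8/63$ |
| $e(0)$ | $1.547$ | $-1.215$ | $-0.368$ | $0.781$ | $0.58$ |
| $e(0.7)$ | $0.251$ | $0.188$ | $0.081$ | $-0.021$ | $0.30$ |

We have $\sum_{j\ge6}\xi^j/(j+1)!\le\frac12\xi^5/6!$. So the $j=5$ term dominates the tail, both in the first row and in $e(0)-2e(0.7)$. The earlier terms have positive sum in both cases, because
$$\frac1{30}-\frac\xi{90}-\frac{\xi^2}{2520}>0,\qquad \frac{1.04}6-\frac{1.6\,\xi}{24}-\frac{0.54\,\xi^2}{120}>0 .$$
For $\xi=0$, only the column $j=2$ is needed. This proves the three facts.

*Step 3: reduction to a nonnegative function.* The function $F=e^{\xi t}\phi$ attains its supremum and infimum on $[0,1]$. For $\xi>0$, this follows by comparing $\phi$ with multiples of $e^{-\xi t}$: the rows $t\ge1$ of $K_\xi$ are positive, have a common mass less than one, and fix that exponential. For $\xi=0$, it follows by stopping the symmetric random walk when it enters $[0,1]$.

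If $\xi>0$ and $\phi\ne0$, rescale so that $\max F=1$, changing sign if necessary, and put $H=1-F$. If $\xi=0$, put $H=\phi-\min\phi$. In both cases
$$H=e+PH,\qquad H\ge0,\qquad H(t_1)=0\ \text{ for some }t_1\le1,$$
and $h=\sup H$ is attained on $[0,1]$. It suffices to prove $h=0$. For then $e=0$, so $R=0$ by fact 3, which gives both conclusions of the lemma.

*Step 4: the equation at the minimum.* If $w_{t_1}\ge0$, the equation at $t_1$ forces $H=0$ on $[0,1]$, and we are done. Otherwise $t_1<1/2$ and $\zeta:=z_{t_1}<1$. Divide the equation by $B_{t_1}(1-\zeta)$ and use fact 2:
$$0\ge\int_0^1\Big(\frac{1+y}{1-\zeta}-1\Big)qR\,dy+\int_{-t_1}^1\Big(\frac{1-z}{1-\zeta}-1\Big)q(z)g(z)H(t_1+z)\,dz .$$
Both terms are nondecreasing in $\zeta$, so we may replace $\zeta$ by $z_0$.

Now multiply by $B_0(1-z_0)$ and put $g_*=g(z_0)$. The function $q(z)(z_0-z)$ decreases on $[-1/2,z_0]$, and $g$ is nonincreasing. Separating the positive and negative weights therefore gives
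$$e(0)+g_*\int_0^{z_0}w_0(x)H(x)\,dx\le g_*\,n(0)\,h. \tag{6}$$

*Step 5: the equation at the maximum.* We use an overlap argument of the kind introduced by Doeblin for Markov chains. For $t\le1$ and $\gamma>0$, put
$$J_\gamma(t)=\int_0^{z_0}\min\{w_t(x-t),\gamma w_0(x)\}\,dx .$$
Since $P1\le1$, we have $h-H\ge-e+P(h-H)$. Retain only the overlap among the positive weights, use $0\le h-H\le h$, and apply (6). The result is
$$h-H(t)\ \ge\ \gamma e(0)-e(t)+g_*h\,\big[J_\gamma(t)-n(t)-\gamma n(0)\big]. \tag{7}$$
Take $\gamma=1$ for $t\le0.7$ and $\gamma=1/2$ otherwise. Facts 1 and 3 give $\gamma e(0)\ge e(t)$. It remains to show that the bracket is positive.

For $t<t'\le1$, the ratio of positive parts $w_{t'}^+(x-t')/w_t^+(x-t)$ is nondecreasing in $x$, because $q$ is log-concave and $t+z_t$ increases. The total positive mass $1+n(t)$ is nonincreasing. Consequently, for $\sigma\le z_0$, the mass
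$$S_t(\sigma)=\int_0^\sigma w_t(x-t)\,dx$$
is nonincreasing in $t$.

The same ratio property shows that $w_t(x-t)$ crosses $\gamma w_0(x)$ at most once, from below. Thus
$$J_\gamma(t)=\min_{0\le\sigma\le z_0}\Big[S_t(\sigma)+\gamma\int_\sigma^{z_0}w_0\Big]$$
is also nonincreasing. It follows that $J_\gamma(t)\ge S_{t'}(\sigma)$ whenever $t\le t'$ and $w_{t'}(\sigma-t')\le\gamma w_0(\sigma)$. We apply this on three intervals, with $t'$ the right endpoint.

| Range of $t$ | $\gamma$ | $\sigma$ | $w_{t'}(\sigma-t')$ | $\gamma w_0(\sigma)$ | $S_{t'}(\sigma)$ | Bound on $n(t)+\gamma n(0)$ |
|---|---|---|---|---|---|---|
| $[0,0.3]$ | 1 | 0.40 | 1.271 | 1.340 | 0.669 | 0.604 |
| $[0.3,0.7]$ | 1 | 0.47 | 0.777 | 0.813 | 0.355 | 0.338 |
| $[0.7,1]$ | 1/2 | 0.43 | 0.523 | 0.555 | 0.158 | 0.151 |

The bracket is positive in each case. Evaluating (7) at a maximum of $H$ gives $h=0$. ∎

### 3.2 The boundary functional

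Put $L_\xi=K_\xi-I$. For $t\ge1$ it agrees with a convolution operator $\tilde L_\xi$ on the line. At normal frequency $\tau$, the symbol of $\tilde L_\xi$ is the normalised Fourier transform of the unit disk at $(\xi,\tau)$, minus one. For real arguments, this is comparable to $-\min(1,\xi^2+\tau^2)$.

Choose $c_0>0$ so that, for small $\xi$, the only zeros of the symbol in $|\operatorname{Im}\tau|\le c_0$ are $\tau=\pm i\xi$. Let $E_\pm=e^{\pm c_0t}L^2(0,\infty)$. Unmarked norms are $L^2$ norms. Define
$$[\phi]_\xi=\inf_{\phi=\phi_1+\phi_2}\big(\|\phi_1''\|+|\xi|\|\phi_1'\|+\xi^2\|\phi_1\|+\|\phi_2\|\big).$$

**Lemma 2.** *There is a real function $\psi\in E_-$ which annihilates $L_0E_+$ and satisfies*
$$\langle\psi,1\rangle=1,\qquad\langle\psi,a\rangle=0,\qquad\langle\psi,b\rangle=\tfrac13 . \tag{8}$$
*The operator $L_0$ maps $E_-$ isomorphically onto $\{F\in E_-:\langle\psi,F\rangle=0\}$. For compactly supported $\phi\in L^2[0,\infty)$ and all real $\xi$,*
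$$[\phi]_\xi\le C\big(\|L_\xi\phi\|+|\xi|^{-1/2}|\langle\psi,L_\xi\phi\rangle|\big), \tag{9}$$
*where the last term is omitted at $\xi=0$.*

*Proof.* We use Krein's theorem [11]: on $L^2(0,\infty)$, the identity minus convolution with an integrable kernel is Fredholm if its symbol has no real zero. Its index is then the winding number of the symbol, up to a fixed sign.

Here $L_0$ differs from the truncated convolution by a compact operator. The symbol is even and has a double zero between the lines $\operatorname{Im}\tau=\pm c_0$. The two winding numbers are therefore opposite and differ by two. The index cannot decrease on passing to the larger space, so $L_0$ has index $\pm1$ on $E_\pm$.

Lemma 1(b) makes $L_0$ injective on $E_-$, so its cokernel there has dimension one. On $E_+$ its kernel contains $1$ and $t$, so a nonzero $\psi\in E_-$ annihilates its range. This $\psi$ also spans the first cokernel.

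Since $a=L_0(t^2)$, we have $\langle\psi,a\rangle=0$. If $\langle\psi,1\rangle$ were zero, the compactly supported function $1-4a$ would lie in $L_0E_-$. Its preimage would be bounded, contradicting Lemma 1(b). Normalising $\psi$ and using (5) gives (8).

For $\xi\ne0$, the operator $L_\xi$ has index zero on $L^2$ and is injective by Lemma 1(a). It depends continuously on $\xi$ and tends to $-I$ at infinity. This proves (9) for $\xi$ bounded away from zero.

Now let $\xi\ne0$ be small, and put $F=L_\xi\phi$. Extend $F$ by zero and solve $\tilde L_\xi\tilde\phi=F$ on the line. The symbol bound gives $[\tilde\phi]_\xi\le C\|F\|$ there.

The operator $\tilde L_\xi$ maps $(\phi-\tilde\phi)\mathbf 1_{t>0}$ to a function supported in $[-1,1]$. Shifting the contour of Fourier inversion therefore gives, for $t>0$,
$$\phi=\tilde\phi+\beta e^{-|\xi|t}+\rho,\qquad\rho\in E_- .$$
The function
$$L_\xi\rho=(\tilde L_\xi-L_\xi)\tilde\phi-\beta L_\xi e^{-|\xi|t}$$
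is supported in $[0,1]$. Both operators are within $O(\xi^2)$ of operators that annihilate affine functions, so its norm is at most $C(\|F\|+|\beta|\xi^2)$. Since $L_0$ is bounded below on $E_-$, so is $L_\xi$, uniformly for small $\xi$. Hence
$$\|\rho\|_{E_-}\le C(\|F\|+|\beta|\xi^2).$$

To bound $\beta$, put $\psi_\xi=\xi^{-2}(K_0-K_\xi)^*\psi$. This converges in $E_-$ as $\xi\to0$, and
$$\langle\psi,L_\xi\phi\rangle=-\xi^2\langle\psi_\xi,\phi\rangle,\qquad\langle\psi_\xi,1\rangle\to\langle\psi,b/2\rangle=\tfrac16 . \tag{10}$$
The inequality $\|\phi_1\|_\infty^2\le2\|\phi_1\|\|\phi_1'\|$ gives $|\langle\psi_\xi,\tilde\phi\rangle|\le C|\xi|^{-3/2}\|F\|$. Substituting the decomposition of $\phi$ in (10), we obtain
$$|\beta|\le C\big(\xi^{-2}|\langle\psi,F\rangle|+|\xi|^{-3/2}\|F\|\big).$$
Since $[e^{-|\xi|t}]_\xi\le C|\xi|^{3/2}$, this proves (9). The case $\xi=0$ follows by letting $\xi\to0$ and using (10). ∎

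### 3.3 Curved surfaces

For $x'\in M$ within distance $\epsilon$ of $x$, write
$$x'-x=\epsilon\zeta_\parallel+\epsilon^2\zeta_\perp$$
in tangent and normal components at $x$. The vector $\zeta=(\zeta_\parallel,\zeta_\perp)$ is bounded. Let $\bar\zeta$ and $\Sigma$ be its mean and covariance under $p$, conditioned on this neighbourhood. Define
$$\Omega(x,x')=1-(\zeta-\bar\zeta)^T(\Sigma+\Lambda)^{-1}\bar\zeta,\qquad\Lambda=\operatorname{diag}(\eta\epsilon^{-2}I_2,\ \eta\epsilon^{-4}I_{D-2}). \tag{11}$$
Solving the least-squares problem in Step 2 of LLE gives exactly this formula for $k_iW_{ij}$, with empirical moments.

Let $\mathcal W_\epsilon u(x)$ be the conditional mean of $\Omega(x,\cdot)u$, and put $\mathcal L_\epsilon=\mathcal W_\epsilon-I$. Here $\eta=\eta(x)$ may be any measurable function between $\eta_-$ and $\eta_+$. All estimates are uniform in this choice.

Near $\partial M$, use coordinates $(s,t)$, where $t$ is geodesic distance from the boundary. The tangent block $\Sigma_\parallel$ is uniformly positive definite, so (1) gives
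$$(\Sigma+\Lambda)^{-1}=\operatorname{diag}(\Sigma_\parallel^{-1},0)+o(\epsilon^{1/2}).$$
Thus $\Omega$ is within $o(\epsilon^{1/2})$ of the weights for linear regression on $\zeta_\parallel$ alone.

The mean of $\Omega\zeta$ is $\Lambda(\Sigma+\Lambda)^{-1}\bar\zeta$. Its tangent part is $o(\epsilon)$ everywhere. For $t\ge2\epsilon$ it is $o(\epsilon^{3/2})$, since there $\bar\zeta_\parallel=O(\epsilon)$. Taylor expansion now gives, for smooth $u$,
$$\mathcal L_\epsilon u=\tfrac18\epsilon^2\Delta u+o(\epsilon^{5/2})\qquad(t\ge2\epsilon), \tag{12}$$
$$\mathcal L_\epsilon u=\tfrac12\epsilon^2\big[a(t/\epsilon)\nabla^2u(\nu,\nu)+b(t/\epsilon)\nabla^2u(T,T)\big]+o(\epsilon^2)\qquad(t=O(\epsilon)). \tag{13}$$
In (13), the Hessian is evaluated at $(s,0)$.

Eigenvectors need not be smooth, so we measure their regularity by
$$\|u\|_\epsilon=\inf_{u=u_1+u_2}\big(\|u_1\|_{H^2}+\epsilon^{-2}\|u_2\|\big).$$
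Below, $u=u_1+u_2$ denotes a decomposition within a factor two of this infimum.

We use one perturbation estimate repeatedly. In a chart, let $G$ be an integral operator of range $O(\epsilon)$, possibly with a multiplication term. Suppose that $G1=0$ and that its absolute row and column integrals are at most $\theta$. Let $\mathbf m$ be the result of applying $G$ to the coordinate functions. Then
$$\|Gu-\mathbf m\cdot\overline{\nabla u_1}\|\le C\theta\epsilon^2\|u\|_\epsilon, \tag{14}$$
where the bar denotes averaging over a ball $B_x$ of radius $C\epsilon$ in the domain.

Indeed, the two-dimensional Sobolev and Poincaré inequalities show that, on $B_x$, the function $u_1$ is uniformly within $C\epsilon\|\nabla^2u_1\|_{L^2(B_x)}$ of an affine function with gradient $\overline{\nabla u_1}$. Apply $G$, square and integrate. Schur's test handles $u_2$.

**Lemma 3.** *For small $\epsilon$ and every $u\in L^2(M)$,*
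$$\|u\|_\epsilon\le C\big(\epsilon^{-5/2}\|\mathcal L_\epsilon u\|+\|u\|\big).$$

*Proof.* Model a collar of each boundary component on a flat half-cylinder. Let $\mathcal L^\flat$ be flat local linear regression at radius $\epsilon$, minus the identity. Put
$$\Pi F(s)=\int_0^\infty\psi(t)F(s,\epsilon t)\,dt,\qquad\text{so that}\quad\|\Pi F\|\le C\epsilon^{-1/2}\|e^{-c_0t/\epsilon}F\| .$$
Expand in Fourier series in $s$. Nonzero frequencies have $|\xi|\ge c\epsilon$. Summing (9) therefore gives, for compactly supported $u$,
$$\|u\|_\epsilon\le C\big(\epsilon^{-2}\|\mathcal L^\flat u\|+\epsilon^{-2}\|\Pi\mathcal L^\flat u\|+\|u\|\big). \tag{15}$$

Suppose $u$ is supported in $t\le r$, and put $G=\mathcal L_\epsilon-\mathcal L^\flat$. At depth $t$, the two neighbourhoods and their moments differ by relative amounts $O(t+\epsilon)$. The absolute row and column integrals of $G$ there are consequently $O(t)+o(\epsilon^{1/2})$. Also $\mathbf m=O(\epsilon^2)$, by (12) and (13).

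Apply (14) to $G$, and then to $e^{-c_0t/\epsilon}G$, for which $\theta=o(\epsilon^{1/2})$. This gives
$$\epsilon^{-2}\|Gu\|\le(Cr+o(1))\|u\|_\epsilon+C\|u_1\|_{H^1},$$
$$\epsilon^{-2}\|\Pi(Gu-\mathbf m\cdot\overline{\nabla u_1})\|=o(1)\|u\|_\epsilon . \tag{16}$$
The trace theorem bounds $\epsilon^{-2}\|\Pi(\mathbf m\cdot\overline{\nabla u_1})\|$ by $C\|u_1\|_{H^{7/4}}$. By interpolation, this is at most an arbitrarily small multiple of $\|u\|_\epsilon$, plus a multiple of $\|u\|$. For small fixed $r$, we may therefore replace $\mathcal L^\flat$ by $\mathcal L_\epsilon$ in (15).

On small interior disks the same argument applies without $\Pi$. The flat estimate there follows directly from the symbol bound.

Finally, take a fixed partition of unity subordinate to these collars and disks. Each member $\chi$ is locally constant near $\partial M$. The commutator $[\mathcal L_\epsilon,\chi]$ is multiplication by $\mathcal L_\epsilon\chi=O(\epsilon^2)$, plus an operator covered by (14) with $\theta=O(\epsilon)$ and $\mathbf m=O(\epsilon^2)$. Thus
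$$\epsilon^{-2}\|[\mathcal L_\epsilon,\chi]u\|\le C\big(\|u\|+\|u_1\|_{H^1}+\epsilon\|u\|_\epsilon\big).$$
The commutator vanishes near the boundary, so its contribution through $\Pi$ is exponentially small. Sum the local estimates, absorb these terms by interpolation, and use $\|\Pi F\|\le C\epsilon^{-1/2}\|F\|$. ∎

Now put
$$\mathcal E_\epsilon(u)=\epsilon^{-5}\int_M(\mathcal L_\epsilon u)^2p,\qquad c_*=\frac1{36\|\psi\|^2}.$$

**Lemma 4.** *(a) If $\|u^\epsilon\|$ and $\mathcal E_\epsilon(u^\epsilon)$ are bounded as $\epsilon\to0$, then a subsequence converges in $L^2$. Along any such subsequence, the limit $u$ belongs to $\mathcal H$ and*
$$c_*Q(u)\le\liminf\mathcal E_\epsilon(u^\epsilon).$$

*(b) For smooth $u\in\mathcal H$ there are functions $u^\epsilon\to u$ in $L^2$, depending linearly on $u$, such that $\mathcal E_\epsilon(u^\epsilon)\to c_*Q(u)$.*

*Proof.* (a) By Lemma 3, $\|u_2^\epsilon\|=O(\epsilon^2)$. Along a subsequence, $u_1^\epsilon\to u$ weakly in $H^2$, strongly in $H^{7/4}$, and uniformly.

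In the interior, compare $\mathcal L_\epsilon$ with the symmetric operator
$$\mathcal S_\epsilon u(x)=\frac1{\pi\epsilon^2}\int_{|x'-x|<\epsilon}(u(x')-u(x))\,dx'.$$
Their difference has $\theta=o(1)$ and $\mathbf m=o(\epsilon^2)$. Since $\epsilon^{-2}\mathcal L_\epsilon u^\epsilon\to0$, estimate (14) gives $\epsilon^{-2}\mathcal S_\epsilon u^\epsilon\to0$ locally. For a smooth interior test function $\varphi$, we have $\epsilon^{-2}\mathcal S_\epsilon\varphi\to\Delta\varphi/8$. Symmetry shows that $u$ is harmonic.

On a boundary component with collar cutoff $\chi$, consider
$$F_\epsilon=\epsilon^{-2}\Pi(\chi\mathcal L_\epsilon u^\epsilon).$$
This is bounded in $L^2(ds)$. By (16) and the exponential decay of $\psi$,
$$F_\epsilon=\epsilon^{-2}\Pi\mathcal L^\flat(\chi u^\epsilon)+\epsilon^{-2}\Pi\big(\mathbf m\cdot\overline{\nabla(\chi u_1^\epsilon)}\big)+o(1).$$
By (10), each Fourier coefficient of the first term converges to that of $u_{ss}/6$. Here we use the uniform convergence of $u_1^\epsilon$; the contribution of $u_2^\epsilon$ is $O(\epsilon^{3/2})$.

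For the second term, apply (13) to the coordinate functions. At the boundary, $\nabla^2t(T,T)=-\kappa$, and the other three diagonal Hessian entries of $s$ and $t$ vanish. Hence, boundedly,
$$\epsilon^{-2}\mathbf m(s,\epsilon t)\to\big(0,\,-\kappa(s)b(t)/2\big).$$
The trace theorem and (8) show that the second term converges to $\kappa\,\partial_\nu u/6$.

Thus $F_\epsilon\rightharpoonup\mathcal Bu/6$ in $L^2$. In particular $u_{ss}\in L^2$, so $u\in\mathcal H$. Cauchy–Schwarz in the normal variable gives
$$\int_{\partial M}F_\epsilon^2\,p\,ds\le(\|\psi\|^2+o(1))\,\mathcal E_\epsilon(u^\epsilon).$$
Weak lower semicontinuity proves (a).

(b) For harmonic $u$, we have $\nabla^2u(\nu,\nu)=-\mathcal Bu$ on the boundary. Equations (5), (12) and (13) give
$$\mathcal L_\epsilon u=\tfrac16\epsilon^2\,\mathcal Bu(s)\,(1-4a(t/\epsilon))+o(\epsilon^{5/2})\quad\text{in }L^2(M).$$
By Lemma 2, there is $\rho\in E_-$ with
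$$L_0\rho=\psi/\|\psi\|^2-(1-4a),$$
because the right side is orthogonal to $\psi$. Set
$$u^\epsilon=u+\tfrac16\epsilon^2\chi\,\mathcal Bu(s)\,\rho(t/\epsilon),$$
with one correction for each boundary component. Each correction has norm $O(\epsilon^{5/2})$, is smooth in $s$, and is concentrated at depth $O(\epsilon)$. On it we may therefore replace $\mathcal L_\epsilon$ by $L_0$ acting in $t/\epsilon$, with error $o(\epsilon^{5/2})$. So
$$\mathcal L_\epsilon u^\epsilon=\frac{\epsilon^2\chi\,\mathcal Bu(s)\,\psi(t/\epsilon)}{6\|\psi\|^2}+o(\epsilon^{5/2})\quad\text{in }L^2(M).$$
Squaring and integrating proves (b). ∎

### 3.4 From the surface to the data

We compare vectors with functions by transportation, following García Trillos and Slepčev [12,13].

Their theorem [12] concerns independent samples on a bounded connected Lipschitz planar domain, with density bounded above and away from zero. Almost surely, for all large $N$, the domain can be partitioned into cells of probability $1/N$, with the $i$th cell within distance $C(\log N)^{3/4}N^{-1/2}$ of the $i$th point.

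Mapping by $f$ gives cells $V_i\subset M$ within distance $\delta$ of $x_i$. By (1), $\delta=o(\epsilon^{7/2})$.

*Proof of Theorem 1.* Identify vectors isometrically with functions in $L^2(p)$ that are constant on the cells. Extend $W$ to the operator $\widehat W$ with kernel $NW_{ij}$ on $V_i\times V_j$. This extension only adds the eigenvalue one to the spectrum of $(I-W)^T(I-W)$. Take $\eta(x)=\eta_i$ on $V_i$.

The empirical and continuum neighbourhoods differ by a fraction $O(\delta/\epsilon)$ of their mass. Moving $x$ and $x'$ along $M$ by $O(\delta)$ changes $\zeta$ by $O(\delta/\epsilon)$ in a smooth local frame. For $\zeta_\perp$, this holds because the normal part of $x'-x$ has derivative $O(\epsilon)$ in both points.

The inverse in (11) is bounded. The two kernels are therefore $O(\epsilon^{-2})$, and they differ by $O(\delta\epsilon^{-3})$ unless $|x-x'|$ is within $2\delta$ of $0$ or $\epsilon$. Schur's test gives
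$$\|\widehat W-\mathcal W_\epsilon\|=O(\delta/\epsilon)=o(\epsilon^{5/2}).$$
Consequently, Lemma 4 also holds for the energy $\epsilon^{-5}\int((\widehat W-I)u)^2p$.

Apply part (b) to smooth approximations of the first $j+1$ eigenfunctions of $Q$. The min–max principle gives
$$\limsup\epsilon^{-5}\mu_j\le c_*\lambda_j.$$
By part (a), every subsequence has a further subsequence along which $v_0,\dots,v_j$ converge to orthonormal functions $u_0,\dots,u_j\in\mathcal H$. Applying (a) to their linear combinations, and using min–max again, gives
$$c_*\lambda_j\le\liminf\epsilon^{-5}\mu_j.$$

Finally, $Q(u_j)\le\lambda_j$, and $u_j$ is orthogonal to $u_0,\dots,u_{j-1}$. By induction, it is an eigenfunction with eigenvalue $\lambda_j$. It is continuous, so convergence in $L^2(p)$ implies the stated convergence at the data points. A diagonal subsequence handles all $j$ together. ∎

## 4 Conclusion

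In regime (1), the conformal behaviour of LLE on embedded planar domains has an exact description. The algorithm ignores conformal distortion in the interior, and uses the boundary to choose among harmonic coordinates. This is enough to invert isometric embeddings of simply connected domains under any smooth positive density, and to invert radially sampled fishbowls. It also produces topological errors on smooth saddles that further data do not remove.

The proof is restricted to two dimensions, noise-free data and $\epsilon$-neighbourhoods, and we have not optimised the sample size in (1). Nearest-neighbour rules and other ranges of regularisation change the boundary layer or the interior operator, and would need a separate analysis.
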